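# The Value of Optimal Continuous Sensing in General Lotto and Colonel Blotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A competitor who can take only a few measurements of an opponent's deployment must decide what to measure. We study this question in games with $n$ contests of additive values $v_1\ge\dots\ge v_n$ summing to one. One player, the Breaker, observes the other's realized allocation through a publicly known continuous sensor with a $k$-dimensional output, and the sensor is otherwise arbitrary. For the General Lotto game, with the Breaker's expected budget imposed after each signal, we solve the design problem exactly. The best sensor multiplies the Breaker's budget by $1+v_1+\dots+v_k$, and watching the $k$ most valuable contests is optimal. For the Colonel Blotto game with hard budgets and equal values, we determine the optimal payoff to within $2/n$. There, watching individual contests can be far from optimal against a weaker opponent. Finally, in the Lotto game, the best $k$ adaptively chosen continuous measurements are worth between $2^{k-1}$ and $2^k-1$ watched contests.

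## I. Introduction

Decisions about where to place troops, security staff or campaign funds usually rest on a handful of indicators of what the other side is doing. An indicator may describe one site, a regional total, or some complicated summary of many sites. Choosing indicators is a strategic problem, because an opponent who knows what is measured will arrange its resources so that the measurements say little.

General Lotto and Colonel Blotto games are standard models of such competition [2]–[4]. Work on information in these games often concerns unknown parameters, such as contest values [5]. Information about the opponent's *action* is less well understood. Díaz-García, Paarporn and Marden [1] solve the one-contest Lotto game in which a Breaker learns whether an Attacker's allocation exceeds a known threshold, and they propose richer signals and sensor optimization as next steps. Brethouwer, van Ginkel and Lindelauf [6] solve a one-contest game in which scouts reveal the allocation with a given probability, and they bound the value of a multi-contest version. Alon, Emek, Feldman and Tennenholtz [7] bound the effect of leaked bits in general matrix games with binary payoffs.

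In [1] and [6] the form of the sensor is given. Here we keep the timing and budget rules of [1], allow any number of contests, and optimize over all continuous sensors with $k$ degrees of freedom. The readings have unlimited precision and may depend nonlinearly on every contest. Counting bits therefore gives no bound, and it is not evident that even one such reading has limited value.

Our main contribution is Theorem 2. For all budgets and contest values, the best publicly known $k$-dimensional continuous sensor is worth exactly a budget multiplier of $1+v_1+\dots+v_k$. The upper bound also covers every noisy or quantized version of such a sensor. Theorem 3 treats hard budgets and equal values, where the optimal design changes: against a weaker Attacker, the Breaker should pool contests. Theorem 4 shows that adaptivity helps exponentially in the Lotto game, and determines its effect to within one measurement. Section IV illustrates the results.

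All the upper bounds come from one fact (Proposition 1). Some level set of the sensor supports a good mixed strategy for the Attacker, who can therefore attack while holding the reading constant. The proof combines topological arguments of a classical kind, credited in Section V, with new sharp estimates for a single contest.

## II. Model

We recall the game without information and then add the sensor.

### A. The General Lotto Game

An Attacker $A$ and a Breaker $B$ have budgets $X_A,X_B>0$. The contests have values $v_1\ge\dots\ge v_n>0$ with $\sum_i v_i=1$. Write
$$V_k:=\sum_{i\le\min\{k,n\}}v_i,\qquad |x|:=\sum_i x_i,\qquad t^+:=\max\{t,0\}.$$
If $A$ allocates $x\in\mathbb R^n_{\ge0}$ and $B$ allocates $y\in\mathbb R^n_{\ge0}$, then $B$ receives
$$u(x,y):=\sum_i v_i\mathbf 1\{y_i\ge x_i\},$$
and $A$ receives $1-u(x,y)$. In the General Lotto game the players randomize independently, subject to $\mathbb E|x|\le X_A$ and $\mathbb E|y|\le X_B$.

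**Theorem 1** ([2], [3]). *The Breaker's equilibrium payoff in the General Lotto game is*
$$L(X_A,X_B):=\begin{cases}\dfrac{X_B}{2X_A},&X_B\le X_A,\\[2mm] 1-\dfrac{X_A}{2X_B},&X_B\ge X_A.\end{cases}$$

### B. General Lotto Games with a Sensor

A *sensor* is a map $\sigma$ from the Attacker's allocations to a metric space of signals. It is known to both players. Play proceeds as follows.

1. The Attacker draws $x$ from a distribution with $\mathbb E|x|\le X_A$.
2. The Breaker observes $s=\sigma(x)$.
3. The Breaker draws $y$ from a response $G_s$ with $\mathbb E_{G_s}|y|\le X_B$.

As in [1], the Breaker's budget applies to each signal separately. Sensors and strategies are Borel measurable. Define
$$\underline U_B(\sigma):=\sup_B\inf_A\mathbb E\,u(x,y),\qquad \overline U_B(\sigma):=\inf_A\sup_B\mathbb E\,u(x,y),$$
where the extrema range over the players' strategies. Always $\underline U_B\le\overline U_B$.

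The *multiplicity* of a cover is the largest number of its members that share a point. A space has *covering dimension* at most $k$ if every finite open cover has a finite open refinement of multiplicity at most $k+1$. We use three standard facts about separable metric spaces [15]: $\dim\mathbb R^k=k$; taking subspaces or finite unions of closed sets does not increase dimension; and $\dim(Z\times\mathbb R)\le\dim Z+1$.

**Definition 1.** A sensor is *$k$-dimensional* if it is continuous and its image has covering dimension at most $k$.

Any list of $k$ continuous real functions of $x$ is an example. The simplest is the *direct sensor* $\sigma_k(x):=(x_1,\dots,x_k)$.

**Definition 2.** A *$k$-round adaptive sensor* reports $f_1(x),\dots,f_k(x)$, where each $f_j:\mathbb R^n_{\ge0}\to\mathbb R$ is continuous. The choice of $f_j$ may depend, even discontinuously, on the earlier readings.

### C. Colonel Blotto Games with a Sensor

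The Blotto version has the same timing and payoffs, but requires $|x|\le X_A$ and $|y|\le X_B$ with probability one. The sensor is then defined on $\{x\ge0:|x|\le X_A\}$. We denote the lower and upper values by $\underline W_B(\sigma)$ and $\overline W_B(\sigma)$.

## III. Results

The first result solves the design problem for the Lotto game.

**Theorem 2.** *Let $0\le k\le n$. Every $k$-dimensional sensor $\sigma$ satisfies*
$$\overline U_B(\sigma)\le L\big(X_A,(1+V_k)X_B\big).$$
*The direct sensor attains this bound:*
$$\underline U_B(\sigma_k)=\overline U_B(\sigma_k)=L\big(X_A,(1+V_k)X_B\big).$$

A Breaker who sees $\sigma(x)$ can simulate any noisy or quantized function of it, since a mixture of admissible responses is admissible. The bound therefore applies to threshold alarms like the one in [1], whatever continuous statistics they monitor.

**Corollary 1.** *Let $k\le n$. Any sensor made of $k$ alarms $\mathbf 1\{f_j(x)>\tau_j\}$, with continuous $f_j$ and thresholds $\tau_j$ fixed in advance, has $\overline U_B\le L(X_A,(1+V_k)X_B)$. With $f_j(x)=x_j$ and suitable thresholds,*
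$$\underline U_B\ge L\Big(X_A,\frac{X_B}{1-V_k/4}\Big).$$

Since $1/(1-V_k/4)\ge1+V_k/4$, these $k$ plain alarms capture at least a quarter of the effective budget increase available from any $k$-dimensional sensor.

With hard budgets, both the value and the optimal design change.

**Theorem 3.** *Consider the Blotto game with $v_i=1/n$ for all $i$. Let $0\le k\le n$ and $r:=X_A/X_B$, and put*
$$\beta:=\begin{cases}\dfrac{1+k/n}{2r},& r\ge1,\\[2mm] 1-\dfrac{(r-k/n)^+}{2},& r\le 1.\end{cases}$$

1. *Every $k$-dimensional sensor has $\overline W_B(\sigma)\le\beta+\frac1{2n}$.*
2. *Some $k$-dimensional sensor has $\underline W_B(\sigma)\ge\beta-\frac2n$. If $r\ge1$, the direct sensor does. If $1/r$ is an integer, a sensor reporting the Attacker's totals on at most $k$ disjoint blocks of contests does.*
3. *If $r\le1$, the direct sensor has $\overline W_B(\sigma_k)\le1-\frac r2+\frac{rk}{2n}+\frac1{2n}$.*

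Thus, for $k/n\le r\le1$ and up to an additive constant, the best sensor gains $k/2$ contests, while direct observation gains at most $rk/2$. For general $r<1$, our sensor reports the largest deployments within a watched group. Its image is a $k$-dimensional polyhedron, which need not lie in $\mathbb R^k$.

The last result returns to the Lotto game with arbitrary values.

**Theorem 4.** *For $k\ge1$, with suprema taken over $k$-round adaptive sensors,*
$$L\big(X_A,(1+V_{2^{k-1}})X_B\big)\le\sup_\sigma\underline U_B(\sigma)\le\sup_\sigma\overline U_B(\sigma)\le L\big(X_A,(1+V_{2^k-1})X_B\big).$$

Approaching the full-information payoff $L(X_A,2X_B)$ therefore takes $n$ continuous measurements if they are fixed in advance. If they are chosen adaptively, the number needed lies between $\lceil\log_2(n+1)\rceil$ and $\lceil\log_2n\rceil+1$. The first inequality in Theorem 4 uses a recovery scheme of Krieg, Novak and Ullrich [8].

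Neither continuity nor public knowledge of the sensor can be dropped from Theorem 2. One discontinuous real reading can encode all of $x$. One randomly chosen continuous reading, hidden from the Attacker, can locate $x$ to any accuracy with high probability [8, Remark 5].

## IV. Numerical Examples

Take the budgets $X_A=7$ and $X_B=10$ used in [1], now with four contests of values $(0.4,0.3,0.2,0.1)$. Without a sensor the Breaker obtains $0.65$. Evaluating our formulas gives the following payoffs, rounded to three decimals.

| $k$ | Guarantee with $k$ alarms | Best $k$-dimensional sensor | Best $k$ adaptive rounds |
|---|---|---|---|
| 1 | 0.685 | 0.750 | 0.750 |
| 2 | 0.711 | 0.794 | between 0.794 and 0.816 |
| 3 | 0.729 | 0.816 | 0.825 |
| 4 | 0.738 | 0.825 | 0.825 |

For hard budgets, take $n=1000$ equal contests and $X_B=10X_A$. Without a sensor the Attacker wins about 50 contests on average. If 100 contests are watched directly, the Attacker avoids them and still wins more than 44. If the 100 readings are instead totals over blocks of ten, the Attacker wins nothing, because the Breaker can afford to place each block's total on every contest of that block.

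Pooling has no such advantage in the Lotto game. There a weak Attacker can attack rarely but with a large force, so its deployments need not be sparse.

## V. Analysis

The upper bounds are obtained in four steps. All proofs are in the Appendix.

- We reduce both sensor models to one covering property (Lemma 1).
- We give a fixed-point lemma in which only $d$ coordinates need to be convexified (Lemma 2).
- We use it to turn pointwise payoff bounds into a mixed strategy on one level set of the sensor (Lemma 3).
- We bound what convexifying one contest costs the Attacker (Lemma 4).

### A. A Covering Property of Sensors

A *fiber* of $\sigma$ in a set $K$ is a nonempty set of the form $K\cap\sigma^{-1}(s)$.

**Definition 3.** A sensor on $\mathbb R^n_{\ge0}$ is *$d$-coverable* if the following hold for every nonempty compact $K\subset\mathbb R^n_{\ge0}$.

1. The fibers in $K$ are closed.
2. Let $\mathcal O$ be a family of open subsets of $K$ such that each fiber lies inside some member. Then $K$ has a finite open cover of multiplicity at most $d+1$ that refines $\mathcal O$.

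**Lemma 1.** *A $k$-dimensional sensor is $k$-coverable. A $k$-round adaptive sensor is $(2^k-1)$-coverable.*

The second statement adapts Gromov's argument on Urysohn widths of fibers; see [11, Theorem 2.1]. The count $2^k-1$ also appears in Ullrich's lower bound for adaptive recovery [9].

### B. A Fixed Point with Few Exceptional Coordinates

**Lemma 2.** *Let $K=[0,\Lambda]^n$, let $\Delta$ be a finite simplicial complex of dimension at most $d$, and let $\psi:K\to\Delta$ be continuous. For each $i$, let $C_i$ be a correspondence from $\Delta$ to $[0,\Lambda]$ with nonempty values and closed graph. Then some $x\in K$ satisfies $x_i\in\operatorname{conv}C_i(\psi(x))$ for all $i$, and $x_i\in C_i(\psi(x))$ for all but at most $d$ indices $i$.*

The conclusion has the form of the Shapley–Folkman lemma [12], which plays a similar role in games with linear aggregates [13]. Since $\psi$ is nonlinear, we use Brouwer's theorem and the interval parametrization familiar from necklace splitting [14]. The lemma is a relative of Lebesgue's covering theorem and of Karasev's central point theorem [10], and we use it only as a tool.

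### C. Holding the Reading Constant

Fix $a,b,\mu_0>0$, and set $\Lambda:=1/\mu_0$ and $K:=[0,\Lambda]^n$. Let $\Theta$ be the set of tuples $\theta=(g_1,\dots,g_n,\mu)$ in which $\mu\ge\mu_0$, each $g_i:[0,\Lambda]\to[0,1]$ is continuous and nonincreasing, and
$$\sum_i b_i\le b,\qquad\text{where } b_i:=\int_0^\Lambda g_i(t)\,dt .$$
Here $g_i(t)$ stands for the Breaker's chance of winning contest $i$ against allocation $t$, and $\mu$ is a price on the Attacker's resources. We use the uniform norm on the $g_i$. Define
$$w_i(t):=v_ig_i(t)+\mu t,\qquad \varphi_\theta(x):=\sum_iw_i(x_i)-\mu a .$$
The set $\Theta$ is convex, and $\varphi_\theta$ is affine in $\theta$.

**Lemma 3.** *Let $\sigma$ be $d$-coverable. Let $C_1,\dots,C_n$ be correspondences from $\Theta$ to $[0,\Lambda]$ with nonempty values and closed graphs. Suppose that $\varphi_\theta(x)\le c$ whenever $x_i\in\operatorname{conv}C_i(\theta)$ for all $i$ and $x_i\in C_i(\theta)$ for all but at most $d$ indices.*

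*Then there is a distribution $P$ on a single fiber in $K$, with $\mathbb E_P|x|\le a$, against which every response $G$ with $\mathbb E_G|y|<b$ earns at most $c+\mu_0a$.*

### D. Single-Contest Estimates

We apply Lemma 3 with two choices of $C_i$. The first consists of the Attacker's best responses at price $\mu$. The second, needed for a weaker Attacker with a hard budget, consists of allocations that only meet a target payoff.

**Lemma 4.** *The following correspondences on $\Theta$ have nonempty values and closed graphs, and satisfy the stated bounds.*

1. *Let $M_i(\theta)$ be the set of minimizers of $w_i$ on $[0,\Lambda]$. Then*
$$w_i\le\sqrt{2\mu v_ib_i}\ \text{ on } M_i(\theta),\qquad w_i\le\sqrt{4\mu v_ib_i}\ \text{ on }\operatorname{conv}M_i(\theta).$$
2. *Fix $\rho\in(0,1]$ and put $\ell_i:=v_i(1-\rho/2)+\rho\mu b_i$. Let*
$$N_i(\theta):=\begin{cases}\{t\in[0,v_i/\mu]:w_i(t)\le\ell_i\},&\mu b_i\le v_i/2,\\ \{0\},&\mu b_i>v_i/2.\end{cases}$$
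*Then $w_i\le\ell_i$ on $N_i(\theta)$, and $w_i\le\ell_i+v_i/2$ on $\operatorname{conv}N_i(\theta)$.*

In item 1, convexifying a contest has the same effect as counting its value twice. This is the source of the multiplier $1+V_k$. In item 2, it costs half of the contest's value, which is the source of the gain of $k/2$ contests in Theorem 3.

**Proposition 1.** *Let $\sigma$ be $d$-coverable and let $a,\varepsilon>0$. There is a distribution $P$ on a single fiber of $\sigma$, with $\mathbb E_P|x|\le a$, against which every response with $\mathbb E|y|\le X_B$ earns at most*
$$\frac{(1+V_d)X_B}{2a}+\varepsilon. \tag{1}$$
*If $a\le X_B$, there is also such a distribution with (1) replaced by*
$$1-\frac{a}{2X_B}+\frac{V_d}{2}+\varepsilon. \tag{2}$$

### E. The Breaker's Guarantee

The matching lower bound for the Lotto game comes from an explicit strategy. The more the Attacker has spent on the watched contests, the less often the Breaker competes at all.

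**Lemma 5.** *Let $m\le n$ and $\delta\ge0$. Suppose the signal determines numbers $\hat x_i\in[x_i,x_i+\delta]$ for $i\le m$. Then the Breaker can guarantee $L(X_A,(1+V_m)X_B)-m\delta/(2X_B)$ in the Lotto game.*

## VI. Conclusion

We determined the value of the best publicly known $k$-dimensional continuous sensor: exactly in the General Lotto game, and to within two contests in the Colonel Blotto game with equal values. The right design depends on the budget rule. Watching the most valuable contests is always optimal under expected budgets, while pooling can be much better against a weaker Attacker with a hard budget.

Three questions remain open. The first is to close the gap between $2^{k-1}$ and $2^k-1$ for adaptive sensors. The second is to extend Theorem 3 to unequal values. The third is whether sensors with values in $\mathbb R^k$ attain the value in Theorem 3 when $X_B/X_A>1$ is not an integer.

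## Appendix

### A. Proof of Lemma 1

Let $K$ and $\mathcal O$ be as in Definition 3. In both models a fiber is an intersection of level sets of continuous maps, so it is closed.

*1) $k$-dimensional sensors.* For $O\in\mathcal O$, the set $\sigma(K)\setminus\sigma(K\setminus O)$ is open in $\sigma(K)$, and its preimage in $K$ lies in $O$. These sets cover $\sigma(K)$, because every fiber lies in some $O$. The compact space $\sigma(K)$ has dimension at most $k$, so this cover has a finite open refinement of multiplicity at most $k+1$. Its preimage is the required cover of $K$.

*2) Adaptive sensors.* We use induction on $k$. For $k=0$, the set $K$ is the only fiber, and $\{K\}$ is the required cover.

For $k\ge1$, let $f$ be the first measurement. For $t\in f(K)$, put $K_t:=K\cap f^{-1}(t)$. On $K_t$ the remaining measurements form a $(k-1)$-round sensor. By induction, $K_t$ has a finite cover of multiplicity at most $2^{k-1}$ by nonempty relatively open sets $Q$, each contained in some $O_Q\in\mathcal O$. Define
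$$Q':=\{x\in O_Q:\operatorname{dist}(x,Q)<\operatorname{dist}(x,K_t\setminus Q)\},$$
with $\operatorname{dist}(x,\emptyset)=\infty$. This set is open in $K$ and contains $Q$. If $x\in Q'$, then every point of $K_t$ nearest to $x$ lies in $Q$. Hence the sets $Q'$ also have multiplicity at most $2^{k-1}$. By compactness, they cover $K\cap f^{-1}(J_t)$ for some open interval $J_t$ containing $t$.

Refine $\{J_t\}$ to a finite open cover of $f(K)$ of multiplicity at most 2. For each member $J$, choose one $t$ with $J\subset J_t$, and take the sets $f^{-1}(J)\cap Q'$ belonging to that $t$. Together these sets cover $K$, refine $\mathcal O$, and have multiplicity at most $2^k$. ∎

### B. Proof of Lemma 2

Subdivide $\Delta$ into simplices of diameter at most $\eta$. Let $z^1,\dots,z^N$ be the vertices and $t_1(z),\dots,t_N(z)$ the barycentric coordinates. These are continuous, and at most $d+1$ of them are positive at any $z$. Call the corresponding vertices *active* at $z$. Choose $\xi_i^j\in C_i(z^j)$ for all $i$ and $j$.

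Cut $[0,n]$ into consecutive intervals $J_1(z),\dots,J_N(z)$ of lengths $nt_1(z),\dots,nt_N(z)$. Let $\lambda_{ij}(z)$ be the length of $J_j(z)\cap[i-1,i]$, and set
$$\zeta_i(z):=\sum_j\lambda_{ij}(z)\,\xi_i^j .$$
The weights are continuous and satisfy $\sum_j\lambda_{ij}=1$, so $\zeta:\Delta\to K$ is continuous.

Each $\zeta_i(z)$ lies between the smallest and the largest of the values $\xi_i^j$ at active vertices. Moreover, there are at most $d$ distinct cut points in $(0,n)$. So for all but at most $d$ indices $i$, the interval $[i-1,i]$ lies in a single $J_j(z)$, and $\zeta_i(z)=\xi_i^j$ for an active vertex $z^j$.

By Brouwer's theorem, $\zeta\circ\psi$ has a fixed point $x^\eta\in K$. Let $\eta\to0$ along a sequence for which $x^\eta$ converges to some $x$, the set of exceptional indices is constant, and the smallest and largest active values converge for each $i$. The vertices active at $\psi(x^\eta)$ converge to $\psi(x)$. Since the graphs are closed, each $x_i$ lies between two points of $C_i(\psi(x))$, and each nonexceptional $x_i$ belongs to $C_i(\psi(x))$. ∎

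### C. Proof of Lemma 3

*1) Finding the fiber.* We claim that some fiber $F$ in $K$ satisfies
$$\min_{x\in F}\varphi_\theta(x)\le c\quad\text{for all }\theta\in\Theta. \tag{3}$$
Suppose not. Then every fiber lies in one of the open sets $\{x\in K:\varphi_\theta(x)>c\}$. Since $\sigma$ is $d$-coverable, there are an open cover $Q_1,\dots,Q_N$ of $K$ of multiplicity at most $d+1$ and tuples $\theta_j\in\Theta$ with $\varphi_{\theta_j}>c$ on $Q_j$.

Let $\psi=(\psi_1,\dots,\psi_N)$ be a partition of unity subordinate to this cover. It maps $K$ into the $d$-skeleton $\Delta$ of the standard simplex in $\mathbb R^N$. For $z\in\Delta$, put $\theta(z):=\sum_jz_j\theta_j\in\Theta$. Then
$$\varphi_{\theta(\psi(x))}(x)=\sum_j\psi_j(x)\varphi_{\theta_j}(x)>c\quad\text{for all }x\in K .$$
Now apply Lemma 2 to the correspondences $z\mapsto C_i(\theta(z))$. By the hypothesis of Lemma 3, the resulting point has $\varphi_{\theta(\psi(x))}(x)\le c$. This contradiction proves (3).

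*2) Finding the distribution.* The probability measures on $F$ form a convex weak\*-compact set, and $\mathbb E_P\varphi_\theta$ is affine and continuous in each of $P$ and $\theta$. The minimax theorem [16] gives
$$\min_P\sup_\theta\mathbb E_P\varphi_\theta=\sup_\theta\min_{x\in F}\varphi_\theta(x)\le c.$$
So some $P$ on $F$ satisfies
$$\mathbb E_P\sum_iv_ig_i(x_i)+\mu\big(\mathbb E_P|x|-a\big)\le c\quad\text{for all }\theta\in\Theta .$$
Letting $\mu\to\infty$ gives $\mathbb E_P|x|\le a$. Taking $\mu=\mu_0$ gives
$$\mathbb E_P\sum_iv_ig_i(x_i)\le c+\mu_0a. \tag{4}$$

*3) Arbitrary responses.* Let $y\sim G$ with $\mathbb E|y|<b$. Choose $\delta>0$ with $\mathbb E|y|+n\delta\le b$, and let $Z$ be an independent uniform variable on $[0,\delta]$. The functions $g_i(t):=\mathbb P(y_i+Z\ge t)$ are continuous and nonincreasing, and their integrals sum to at most $b$. Also $g_i(t)\ge\mathbb P(y_i\ge t)$. Hence (4) bounds the payoff of $G$ against $P$, ties included. ∎

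### D. Proof of Lemma 4

We drop the index $i$, except in $b_i$.

*1) Best responses.* Minimizers exist, and their graph is closed, because $w(t)$ is jointly continuous in $(\theta,t)$. Let $w_*$ be the minimum. Then $w_*\le w(0)\le v\le1$, so $w_*/\mu\le\Lambda$. We have
$$vg(s)\ge w_*-\mu s\quad\text{for }0\le s\le w_*/\mu. \tag{5}$$
Integrating gives $vb_i\ge w_*^2/(2\mu)$, which is the first bound.

Now let $t_1\le t\le t_2$, where $t_1$ and $t_2$ are minimizers. Put $h:=vg(t)$ and $z:=w(t)=h+\mu t\ge w_*$. Then $h\le vg(t_1)\le w_*$ and $\mu t\le\mu t_2\le w_*$. The interval $[(w_*-h)/\mu,\,t]$ therefore lies in $[0,w_*/\mu]$, and its length is $(z-w_*)/\mu$.

On this interval, monotonicity gives $vg(s)\ge h$. This exceeds the right side of (5) by $\mu s-(w_*-h)$. Integrating the improved bound gives
$$vb_i\ge\frac{w_*^2+(z-w_*)^2}{2\mu}\ge\frac{z^2}{4\mu},$$
which is the second bound.

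*2) Allocations meeting a target.* Note that $\ell=v-\rho(v/2-\mu b_i)$.

If $\mu b_i\ge v/2$, then $w(0)\le v\le\ell$. This proves both bounds when $\mu b_i>v/2$. It also shows that the graph of $N$ is the union of the two closed sets
$$\{(\theta,t):\mu b_i\le v/2,\ \mu t\le v,\ w(t)\le\ell\}\quad\text{and}\quad\{(\theta,0):\mu b_i\ge v/2\}.$$

If $\mu b_i\le v/2$, then $\rho\le1$ gives
$$\ell\ge v/2+\mu b_i\ge\sqrt{2\mu vb_i}\ge w_* .$$
Every minimizer $t$ also has $\mu t\le w_*\le v$, so $N(\theta)$ is nonempty. The bound on $N(\theta)$ holds by definition. Finally, every $t\in[0,v/\mu]$ satisfies $(1-g(t))(v-\mu t)\ge0$, and $tg(t)\le b_i$ by monotonicity. Therefore
$$w(t)\le v+\mu t\,g(t)\le v+\mu b_i\le\ell+v/2 .$$
This covers $\operatorname{conv}N(\theta)$. ∎

### E. Proof of Proposition 1

Take $b>X_B$ and $\mu_0>0$. We verify the hypothesis of Lemma 3. Let $I$ denote the set of at most $d$ exceptional indices, so that $\sum_{i\in I}v_i\le V_d$.

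For (1), use $C_i=M_i$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\varphi_\theta(x)\le\sum_i\sqrt{2\mu\,(1+\mathbf 1\{i\in I\})\,v_ib_i}-\mu a\le\sqrt{2\mu(1+V_d)b}-\mu a\le\frac{(1+V_d)b}{2a}.$$
The last step is the inequality of arithmetic and geometric means.

For (2), use $C_i=N_i$ with $\rho=a/b\le1$. Since $\rho\mu\sum_ib_i\le\mu a$,
$$\varphi_\theta(x)\le\sum_i\ell_i+\frac{V_d}2-\mu a\le1-\frac a{2b}+\frac{V_d}2 .$$

In each case, apply Lemma 3 with $b-X_B$ and $\mu_0$ sufficiently small. ∎

### F. Proof of Lemma 5

For $\kappa\ge1$, define
$$\gamma:=\min\{1,\kappa X_B/X_A\},\qquad \mu:=\frac{\gamma^2}{2\kappa X_B}. \tag{6}$$
Then $\mu\le1/(2X_B)$, and substitution gives
$$\gamma-\mu X_A=L(X_A,\kappa X_B). \tag{7}$$

Take $\kappa=1+V_m$. The Breaker computes $T:=\sum_{i\le m}\hat x_i$ and $p:=(\gamma-\mu T)^+\in[0,1]$. With probability $1-p$ it plays $y=0$. With probability $p$ it plays $y_i=\hat x_i$ for $i\le m$, and draws $y_i$ uniformly from $[0,pv_i/\mu]$ for $i>m$.

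If $p=0$, the response costs nothing. If $p>0$, then $\mu T=\gamma-p$, and the expected cost is
$$pT+\frac{p^2(1-V_m)}{2\mu}=\frac{\gamma p-\kappa p^2/2}{\mu}\le\frac{\gamma^2}{2\kappa\mu}=X_B .$$
So the response is admissible after every signal.

A contest $i\le m$ yields at least $pv_i$ in expectation. A contest $i>m$ yields at least $pv_i-\mu x_i$. The payoff against $x$ is therefore at least
$$p-\mu\sum_{i>m}x_i\ge\gamma-\mu|x|-\mu m\delta .$$
Take the expectation over $x$ and use (7). ∎

### G. Proofs of Theorems 2 and 4

*1) Upper bounds.* Let $\sigma$ be $d$-coverable. Put $\kappa:=1+V_d$ and $a:=\max\{X_A,\kappa X_B\}$, and take $P$ satisfying (1). The Attacker plays $P$ with probability $X_A/a$ and plays $x=0$ otherwise. This meets its budget.

The signal is constant under $P$, so every Breaker strategy meets $P$ with one fixed response. The Breaker's payoff is thus at most
$$1-\frac{X_A}{a}+\frac{X_A}{a}\cdot\frac{\kappa X_B}{2a}+\varepsilon=L(X_A,\kappa X_B)+\varepsilon .$$
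By Lemma 1 we may take $d=k$ in Theorem 2 and $d=2^k-1$ in Theorem 4.

*2) Lower bounds.* For Theorem 2, apply Lemma 5 with $m=k$ and $\delta=0$.

For Theorem 4 we use [8, Theorem 1]: for every $m\ge1$ and $\delta>0$, at most $\lceil\log_2m\rceil+1$ adaptively chosen continuous real measurements determine every vector of $\mathbb R^m$ to within $\delta/2$ in the maximum norm. The scheme given there is explicit and Borel measurable. Apply it to $(x_1,\dots,x_m)$ with $m=\min\{2^{k-1},n\}$, and add $\delta/2$ to each estimate. Then apply Lemma 5 and let $\delta\to0$. ∎

### H. Proof of Corollary 1

The alarms are a function of the $k$-dimensional sensor $(f_1,\dots,f_k)$, so Theorem 2 gives the upper bound.

For the lower bound, use (6) with $\kappa=1/(1-V_k/4)$. Let $Y_i$ be uniform on $[0,\gamma v_i/\mu]$ with probability $\gamma$, and zero otherwise. Then
$$\mathbb EY_i=\frac{\gamma^2v_i}{2\mu},\qquad v_i\,\mathbb P(Y_i\ge x_i)\ge\gamma v_i-\mu x_i .$$
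On contests $i>k$, play $Y_i$. For $i\le k$, set $\tau_i:=\gamma v_i/(2\mu)$. Play $\min\{Y_i,\tau_i\}$ if $x_i\le\tau_i$, and play $Y_i\mathbf 1\{Y_i>\tau_i\}$ if $x_i>\tau_i$.

In both cases the allocation wins whenever $Y_i$ would, and its mean is $\frac34\mathbb EY_i$. The expected cost after every signal is therefore $\gamma^2(1-V_k/4)/(2\mu)=X_B$. The payoff against $x$ is at least $\gamma-\mu|x|$, and (7) completes the proof. ∎

### I. Proof of Theorem 3

*1) Item 1.* Let $\pi(x):=X_A\,x/\max\{X_A,|x|\}$, a continuous retraction of $\mathbb R^n_{\ge0}$ onto the Attacker's feasible set. The sensor
$$\sigma'(x):=\big(\sigma(\pi(x)),\,|x|\big)$$
is $(k+1)$-dimensional. Apply Proposition 1 to $\sigma'$ with $a=X_A$ and $d=k+1$.

Under the resulting distribution, $|x|$ is constant and has mean at most $X_A$. Hence the hard budget holds, $\pi(x)=x$, and $\sigma(x)$ is constant. Since $V_{k+1}\le(k+1)/n$, bound (1) gives item 1 for $r\ge1$, and bound (2) gives it for $k/n\le r\le1$. For $r<k/n$ we have $\beta=1$, so there is nothing to prove.

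*2) A strategy for unwatched contests.* Suppose the Attacker has placed at most $R$ on a set of $m\ge1$ contests. If $R=0$, the Breaker wins all of them at no cost. Otherwise fix $H>0$ and an even number $q\le m$. The Breaker selects $q$ of these contests uniformly at random and pairs them. On each pair it plays $(Z,H-Z)$, with $Z$ uniform on $[0,H]$. This costs exactly $qH/2$. The expected number of contests won is at least
$$\frac qm\sum_i\Big(1-\frac{x_i}H\Big)\ge q\Big(1-\frac R{mH}\Big), \tag{8}$$
where the sum runs over the $m$ contests. Below, this step is skipped when $m=0$.

*3) Item 2 for $r\ge1$.* Use $\sigma_k$, and let $T:=\sum_{i\le k}x_i$. The Breaker matches the $\lfloor k/r\rfloor$ smallest watched allocations, at a cost of at most $T/r$.

On the other $m=n-k$ contests, use step 2 with $R=X_A-T$, $H=2R/m$, and $q$ the largest even integer not exceeding $m/r$. This costs at most $R/r$, so the total cost is at most $X_A/r=X_B$. By (8), the expected number of contests won is at least
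$$\lfloor k/r\rfloor+\frac q2\ge\frac kr+\frac{n-k}{2r}-2=n\beta-2 .$$

*4) Item 2 for $r\le1$.* Let $s:=\min\{n,\lfloor k/r\rfloor\}\ge k$ and $S:=\{1,\dots,s\}$. We construct a sensor whose signal determines a number $T$ and allocations $(y_i)_{i\in S}$ such that
$$T\le\sum_{i\in S}x_i,\qquad y_i\ge x_i\ \ (i\in S),\qquad \sum_{i\in S}y_i\le T/r. \tag{9}$$

If $k=0$, then $S$ is empty and we take $T=0$.

If $1/r$ is an integer, split $S$ into at most $k$ blocks of size at most $1/r$, and report the block totals. Let $y_i$ be the total of the block containing $i$, and let $T:=\sum_{i\in S}x_i$. Then (9) holds.

For general $r$, let $h(x)$ be the $k$-th largest of $x_1,\dots,x_s$, and report
$$\sigma(x):=\big(\max\{x_i,h(x)\}\big)_{i\in S}.$$
This map is continuous; a similar collapsing map appears in [10, Section 5]. At least $s-k+1$ of its coordinates are equal. Its image therefore lies in a finite union of $k$-dimensional linear subspaces, so the sensor is $k$-dimensional. Let $(y_i)_{i\in S}:=\sigma(x)$, and let $T$ be the sum of its $k$ largest coordinates. This is also the sum of the $k$ largest $x_i$ with $i\in S$. Since $h(x)\le T/k$,
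$$\sum_{i\in S}y_i=T+(s-k)h(x)\le\frac{sT}{k}\le\frac Tr,$$
and (9) holds.

By (9), the Breaker wins all of $S$ within its budget. If $s=n$, we are done. Otherwise, on the remaining $m=n-s$ contests, use step 2 with $R=X_A-T$, $H=2R/(rm)$, and $q$ the largest even integer not exceeding $m$. The total cost is at most $T/r+R/r=X_B$. By (8) and $s>k/r-1$, the expected number of contests lost is at most
$$m-q\Big(1-\frac r2\Big)\le\frac{rm}2+1\le\frac{rn-k}2+\frac32\le n(1-\beta)+2 .$$

*5) Item 3.* The claim is trivial for $k=n$. For $k<n$, the Attacker leaves the watched contests empty, so the signal is constant. Apply item 1 to the other $n-k$ contests with a constant sensor. For any $\varepsilon>0$, the Attacker can then win at least $r(n-k)/2-1/2-\varepsilon$ contests in expectation. Dividing by $n$ and letting $\varepsilon\to0$ gives the claim. ∎
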